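# Unbiased High-Dimensional Prediction by Repeated Patching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main guarantee of Noarov, Ramalingam, Roth and Xie (2025). An adversary chooses states from a convex compact subset of $[-1,1]^d$, and there are $n$ conditioning events that may depend on contexts and on the predictions. Given projections onto the state space and evaluations of the events, an efficient randomized forecaster keeps the expected bias on every event $E$ at most $5L+9\sqrt{n_T(E)L}$ after $T$ rounds. Here $L=\ln(4dnT^2)$ and $n_T(E)$ is the event's incidence. The forecaster differs from the original one: it iterates a weighted average of one-coordinate corrections and predicts a random iterate. Its analysis uses a telescoping sum and the inequality $\ln(1+y)\ge y-y^2$, and invokes no regret bound, minimax theorem or fixed-point theorem.

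## 1. Introduction

A decision maker who acts on a forecast needs it to be right on average over the rounds that matter to her, such as those on which she takes a given action. These rounds may be rare, and they may be selected by the forecast itself. Noarov et al. (2025, Theorem 2.4) showed that one efficient forecaster can meet polynomially many such demands, in high dimension and against an adversary. Up to logarithms, the bias on each event grows as the square root of that event's own frequency. Their results on swap regret, combinatorial optimization and multicalibration all rest on this theorem.

Their proof nests two online learning algorithms. The outer one weights the constraints, and the inner one solves a zero-sum game in each round. The dependence on each event's frequency comes from the solution of the "impossible tuning" problem by Chen, Luo and Wei (2021), which is used as a black box. We show that the following procedure can replace both layers.

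---

**Recipe**

1. Keep a list of *patches*, each of which shifts one coordinate of a prediction when one event occurs. Raise or lower a patch's weight according to how much it would have reduced the squared error.

2. To predict, start anywhere, apply the weighted average of the patches many times, and output a random point of the resulting path.

---

The squared error is bounded and nonnegative, so a random step of a long path can barely reduce it, whatever the true state is. The total weight therefore grows only polynomially in expectation. A large bias, on the other hand, would make a single weight exponentially large.

### 1.1. Our Contributions

**A Direct Proof** Theorem 2.3 gives the bias bound of Noarov et al. with explicit constants. It covers every convex compact state space in $[-1,1]^d$, every finite collection of $[0,1]$-valued events (continuous or not), and adaptive adversaries. Their theorem is worded as a guarantee for their particular algorithm. We prove the same guarantee for a different algorithm, and do not reanalyze theirs. Ours does not need to know $T$, and uses $dt$ projections in round $t$. See Section 2.

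**Two Consequences** The original theorem can access the state space through any online linear optimization (OLO) method with square-root regret. Our proof allows this too. It also gives a high-probability bound for all events and horizons at once, in terms of realized frequencies. See Section 3.

### 1.2. Related Work

**Earlier Proofs** Farina and Perdomo (2026) give the most streamlined derivation of the theorem that we know. They reduce multicalibration, in a few lines, to a no-regret learner and a solver for expected variational inequalities. To recover the frequency-dependent bound they, like Noarov et al., take the learner from Chen et al. (2021). That learner runs mirror descent on a truncated simplex, with a weighted entropy, a time-varying learning rate for each expert, and a correction term. Its analysis cancels the cost of changing the rates against a negative term in the regret. The proof below needs neither this learner nor a separate solver.

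**Patches and Fixed Points** Correcting a predictor on a biased event and measuring progress by squared error is the batch multicalibration argument of Hébert-Johnson et al. (2018). Garg et al. (2024) derive scalar online multicalibration from swap regret for the squared loss. Weighting a family of modifications and playing a fixed point of their mixture is the standard approach to $\Phi$-regret (Stoltz and Lugosi, 2007; Gordon et al., 2008). Zhang et al. (2024) replace the fixed point by a random point of an orbit. Cai et al. (2024) telescope a bounded loss along such a path to get $O(\sqrt{T\log|\Phi|})$ regret. Our Step 1 uses this orbit argument.

**Product Weights and Defensive Forecasting** Our weight update and the logarithmic inequality come from the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz (2007). Mixing over learning rates is also standard; see Koolen and van Erven (2015). Choosing forecasts so that a gambler's capital cannot grow is defensive forecasting (Vovk, Takemura and Shafer, 2005; Vovk and Shafer, 2005).

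Two recent works use closely related potentials. Okoroafor (2026) obtains second-order multicalibration for scalar forecasts on a grid from a corrected exponential potential. Huang et al. (2026) keep product weights on the log-loss gains from swapping between finitely many candidate forecasts, add fresh weight in each round, and predict from a stationary distribution. Our contribution is to combine these known devices into a complete elementary proof of the general theorem.

## 2. General Framework and Algorithm

**Prediction Setting** We use the model of Noarov et al. Fix a set of contexts $\mathcal X$ and a nonempty convex compact set of states $\mathcal S\subseteq[-1,1]^d$. Fix also a collection $\mathcal E$ of $n\ge1$ *events*, which are functions $E:\mathcal X\times\mathcal S\to[0,1]$. Round $t=1,2,\dots$ proceeds as follows.

1. The adversary reveals a context $x_t\in\mathcal X$.
2. The learner announces a distribution $\bar s_t$ on $\mathcal S$.
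3. Knowing $\bar s_t$ and the entire past, the adversary picks a state $s_t\in\mathcal S$.
4. The prediction $\hat s_t\sim\bar s_t$ is drawn with fresh randomness, and both players see $\hat s_t$ and $s_t$.

Expectations are over the whole interaction with an arbitrary fixed adversary strategy.

**Definition 2.1** (Bias and Incidence). For $E\in\mathcal E$, write $E_t=E(x_t,\hat s_t)$ and

$$B_T(E)=\sum_{t=1}^T E_t\,(\hat s_t-s_t),\qquad V_T(E)=\sum_{t=1}^T E_t^2.$$

The *bias* in coordinate $i$ is $\mathrm{Bias}_T(E,i)=\mathbb E\,|B_T(E)_i|$. The *incidence* of $E$ is $n_T(E)=\mathbb E\,V_T(E)$.

**Objective:** We want an efficient learner that achieves, for every $E\in\mathcal E$ and $i\in[d]$,

$$\mathrm{Bias}_T(E,i)=O\Big(\log(dnT)+\sqrt{n_T(E)\log(dnT)}\Big).$$

### 2.1. The Algorithm and Its Bound

**Elementary Facts** Let $\|\cdot\|$ be the Euclidean norm, $e_i$ the $i$th standard basis vector, and $\Pi$ the Euclidean projection onto $\mathcal S$. Besides Jensen's inequality, we use two facts:

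- $\|\Pi(q)-s\|\le\|q-s\|$ for all $q\in\mathbb R^d$ and $s\in\mathcal S$.
- $\ln(1+y)\ge y-y^2$ for $|y|\le 1/2$. Indeed, the difference vanishes at $0$ and has derivative $y(1+2y)/(1+y)$.

**Definition 2.2** (Patch and Gain). A *patch* is a triple $a=(E,i,k)$ with $E\in\mathcal E$, $i\in[d]$ and $k$ a nonzero integer. In round $t$ it moves $p\in\mathcal S$ to

$$f_{t,a}(p)=p-\frac{E(x_t,p)}{k}\,e_i\in\mathbb R^d.$$

Its *gain* at $p$ is the resulting drop in squared error:

$$g_{t,a}(p)=\|p-s_t\|^2-\|f_{t,a}(p)-s_t\|^2.$$

Put $z=E(x_t,p)/k$ and $r=p_i-s_{t,i}$. Since $|z|\le1$ and $|r|\le2$,

$$g_{t,a}(p)=2zr-z^2\qquad\text{and}\qquad |g_{t,a}(p)|\le5|z|\le5. \tag{1}$$

In particular, all weights in the following algorithm stay positive.

---

**Algorithm 1** Repeated Patching

Start with an empty list of patches and any point $p_0\in\mathcal S$. In round $t=1,2,\dots$:

1. Add to the list the $2dn$ patches $a=(E,i,\pm t)$, each with weight $w_a=1$.
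2. Observe $x_t$, and let $f_t=\sum_a w_af_{t,a}\big/\sum_a w_a$.
3. Let $m=dt$, and compute $p_{\tau+1}=\Pi(f_t(p_\tau))$ for $\tau=0,\dots,m-1$.
4. Announce $\bar s_t$, the law of $p_\tau$ for $\tau$ uniform in $\{0,\dots,m-1\}$.
5. After seeing $\hat s_t$ and $s_t$, multiply each $w_a$ by $1+g_{t,a}(\hat s_t)/10$.

---

**Theorem 2.3** (Bias of Algorithm 1). *In the setting above, for every adversary, every $T\ge1$ and every $E\in\mathcal E$, Algorithm 1 satisfies*

$$\max_{i\in[d]}\mathrm{Bias}_T(E,i)\;\le\;\mathbb E\,\|B_T(E)\|_\infty\;\le\;5L+9\sqrt{n_T(E)\,L},\qquad L=\ln(4dnT^2).$$

*Round $t$ takes $dt$ projections, $dnt$ event evaluations and $O(d^2nt)$ arithmetic operations.*

*Proof.* **Step 1: The total weight is small.** Let $W_t$ be the total weight after round $t$, with $W_0=0$. Let $g_t$ be the average of the gains $g_{t,a}$ under the weights that define $f_t$. Then

$$W_t=(W_{t-1}+2dn)\big(1+g_t(\hat s_t)/10\big).$$

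By convexity of the squared norm, and then by the projection inequality,

$$g_t(p_\tau)\;\le\;\|p_\tau-s_t\|^2-\|f_t(p_\tau)-s_t\|^2\;\le\;\|p_\tau-s_t\|^2-\|p_{\tau+1}-s_t\|^2. \tag{2}$$

Condition on everything that precedes the draw of $\hat s_t$, including $s_t$. The right side of (2) telescopes, so

$$\mathop{\mathbb E}_{\hat s_t\sim\bar s_t} g_t(\hat s_t)=\frac1m\sum_{\tau=0}^{m-1}g_t(p_\tau)\le\frac{\|p_0-s_t\|^2}{dt}\le\frac4t. \tag{3}$$

Hence $\mathbb E\,W_t\le(1+1/t)(\mathbb E\,W_{t-1}+2dn)$. By induction, $\mathbb E\,W_T\le 2dn\,T(T+1)\le4dnT^2$. Jensen's inequality gives $\mathbb E\ln W_T\le L$.

**Step 2: The total weight bounds the bias.** By (1) and the logarithmic inequality, every gain $g=2zr-z^2$ satisfies

$$5\ln(1+g/10)\;\ge\;\frac g2-\frac{g^2}{20}\;\ge\;zr-2z^2.$$

Fix $k\in[T]$, and sum this over the rounds $t=k,\dots,T$ in which the patch $(E,i,\pm k)$ is on the list. Its final weight is at most $W_T$, so for both signs

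$$5\ln W_T\;\ge\;\pm\frac1k\sum_{t=k}^T E_t\,(\hat s_{t,i}-s_{t,i})-\frac{2V_T(E)}{k^2}.$$

The first $k-1$ rounds add at most $2(k-1)$ to $|B_T(E)_i|$. Since $i$ was arbitrary, every run satisfies

$$\|B_T(E)\|_\infty\le 2(k-1)+5k\ln W_T+\frac{2V_T(E)}{k}\qquad\text{for all }k\in[T]. \tag{4}$$

Choose $k=1+\lfloor\sqrt{n_T(E)/L}\rfloor$. This number is not random, and it lies in $[T]$ because $n_T(E)\le T$ and $L>1$. Taking expectations in (4) gives

$$\mathbb E\,\|B_T(E)\|_\infty\le5L+7(k-1)L+\frac{2n_T(E)}{k}\le5L+9\sqrt{n_T(E)\,L}.$$

**Running time.** We have $f_t(p)_i=p_i-\sum_E c_{E,i}\,E(x_t,p)$, where the $dn$ coefficients $c_{E,i}$ are computed once per round from the $2dnt$ weights. Each of the $dt$ iterations then takes $n$ event evaluations, $O(dn)$ operations and one projection. $\square$

Since $L\le4\ln(dnT)$ whenever $dnT\ge2$, this meets the objective.

*Remark 2.4.* Line 3 can be read as projected gradient descent (Zinkevich, 2003) with unit step along $p-f_t(p)$. The usual analysis has a quadratic error term, which forces a small step and leaves an average error of order $1/\sqrt m$. Scoring patches by squared error builds that term into the gain, where Step 2 absorbs it into the $z^2$ term that the logarithm costs anyway. This is why there is no step size to tune, and why the error in (3) decays as $1/m$.

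## 3. Further Guarantees from the Same Proof

### 3.1. Other Access to the State Space

The inner routine of Noarov et al. may be any OLO method over $\mathcal S$ with square-root regret, including one that does not project. The same freedom is available here.

**Corollary 3.1.** *Let $C>0$. Suppose an OLO method plays points $p_0,\dots,p_{m-1}\in\mathcal S$, receives after each $p_\tau$ an arbitrary vector $\ell_\tau$ with $\|\ell_\tau\|_1\le1$, and guarantees*

$$\max_{s\in\mathcal S}\sum_{\tau=0}^{m-1}\langle\ell_\tau,p_\tau-s\rangle\le C\sqrt m.$$

*Replace line 3 of Algorithm 1 by a fresh run of this method for $m=\lceil C^2t^2\rceil$ steps, with $\ell_\tau=p_\tau-f_t(p_\tau)$. Then the bias bound of Theorem 2.3 holds unchanged.*

*Proof.* Each patch moves one coordinate by at most $1$, so $\|\ell_\tau\|_1\le1$. The first inequality in (2) gives

$$g_t(p_\tau)\le2\langle\ell_\tau,p_\tau-s_t\rangle-\|\ell_\tau\|^2.$$

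The average of $g_t(p_\tau)$ is therefore at most $2C/\sqrt m\le2/t$. So the bound $4/t$ in (3) still holds, and the bias analysis used line 3 only through that bound. $\square$

### 3.2. High-Probability Bounds

Inequality (4) holds on every run, and the same variable $W_T$ controls all events. A tail bound therefore needs only Markov's inequality.

**Corollary 3.2.** *Fix any adversary and any $\delta\in(0,1)$, and let $L_T=\ln(8dnT^4/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|B_T(E)\|_\infty\le5L_T+9\sqrt{V_T(E)\,L_T}\qquad\text{for all }T\ge1\text{ and all }E\in\mathcal E.$$

*Proof.* Since $\mathbb E\,W_T\le4dnT^2$, Markov's inequality gives $\Pr[\ln W_T>L_T]\le\delta/(2T^2)$. These probabilities sum to less than $\delta$. When $\ln W_T\le L_T$ for all $T$, apply (4) with $k=1+\lfloor\sqrt{V_T(E)/L_T}\rfloor\in[T]$ and simplify as in Step 2. $\square$

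## References

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. On tractable Φ-equilibria in non-concave games. arXiv:2403.08171, 2024.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Chen, L., Luo, H., and Wei, C.-Y. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

Farina, G. and Perdomo, J. C. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

Garg, S., Jung, C., Reingold, O., and Roth, A. Oracle efficient online multicalibration and omniprediction. *SODA*, 2024.

Gordon, G. J., Greenwald, A., and Marks, C. No-regret learning in convex games. *ICML*, 2008.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

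Huang, Z., Morgenstern, J., Roth, A., and Zhang, C. J. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026.

Koolen, W. M. and van Erven, T. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

Noarov, G., Ramalingam, R., Roth, A., and Xie, S. High-dimensional prediction for sequential decision making. *ICML*, 2025.

Okoroafor, P. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

Stoltz, G. and Lugosi, G. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59, 2007.

Vovk, V. and Shafer, G. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 67, 2005.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

Zhang, B. H., Anagnostides, I., Farina, G., and Sandholm, T. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670, 2024.

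Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
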